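# An Exact Spectral Law for RL-Tuned Language Models via Birth–Death Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that repeatedly revises its own output runs a Markov chain. KL-regularized reinforcement learning with a potential-based reward preserves detailed balance of this chain, so the tuned model converges at a rate set by its spectral gap. We ask how far tuning can move that gap, and we determine the answer exactly.

For instruction-tuned models, we characterize the pairs of second eigenvalues, before and after tuning, that are compatible with given bounds on the one-step reward and on its total range. Explicit birth–death chains are extremal. Every eigenvalue $\mu$ turns out to be 1-Lipschitz in the scaled reward when measured by $\operatorname{arcosh}(1/|\mu|)$. This yields a critical KL penalty. The worst-case gap is of constant order above it, inverse-quadratic in the number of quality levels at it, and exponentially small below it.

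For reasoning models with verifiable rewards, the law has a closed form, attained by one four-state model throughout training. We also find the smallest gap that unrestricted rewards can produce in a fixed model of full support.

## 1 Introduction

Self-correction feeds the output of a large language model (LLM) back to it as input (Kumar et al., 2024). Song et al. (2025) reported that such chains come close to satisfying detailed balance. Tan and Hong (2025) derived detailed balance from the energy-based form of the optimal KL-regularized policy, and bounded the speed of convergence by the spectral gap of the tuned kernel. The gap enters their bound as an unknown, although the tuned kernel is determined by the pretrained kernel, the reward and the KL coefficient $\beta$. **How much of the pretrained model's spectral gap survives tuning?** The standard comparison argument loses a factor exponential in the total range of the reward, and it does not tell us when that loss is real.

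In this paper we solve the worst-case problem. Suppose that one revision changes quality by at most $r_{\max}$, and that quality ranges over an interval of length $Nr_{\max}$. We show that tuning can move the second eigenvalue from $\operatorname{sech}a$ to $\operatorname{sech}b$ if and only if $r_{\max}/\beta\ge\Lambda_N(a,b)$. Here $\Lambda_N$ is the value of an explicit convex program in $N+2$ variables, which does not involve the size of the state space. If the nontrivial pretrained eigenvalues have modulus at most $\rho$, a phase transition occurs at
$$\beta_c=\frac{r_{\max}}{\operatorname{arcosh}(1/\rho)}.$$
As $N$ grows, the worst-case gap has a positive limit for $\beta>\beta_c$, is asymptotic to $\pi^2/(8N^2)$ for $\beta=\beta_c$, and decays at an explicit exponential rate for $\beta<\beta_c$.

For reinforcement learning with verifiable rewards (RLVR) we have $N=1$, and the program can be solved by hand. The solution gives the optimal bound on how fast eigenvalues move during training. We finish by fixing the model and removing all restrictions on the reward.

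## 2 Related Works

**Markov chain views of tuned LLMs.** Our model is that of Tan and Hong (2025). Koriyama and Liang (2026) prove contraction bounds for a chain obtained by tilting a reference distribution with a pairwise utility. Their reference does not depend on the current state, so their chain mixes in one step when the reward is potential-based. The effect studied here comes from that dependence. Kernels of our form also serve as informed proposals in Monte Carlo methods (Zanella, 2020).

**Perturbation of spectral gaps.** The classical bounded-perturbation principle is due to Holley and Stroock (1987). Kim and Rao (2026) show that a positive gap survives certain one-sided perturbations of Metropolis kernels, under drift and tail conditions. For diffusions, Lipschitz perturbations were treated by Aida and Shigekawa (1994) and by Cattiaux and Guillin (2021, Theorem 2.1), whose bound says that the square root of the gap is Lipschitz in the perturbation. We borrow their device of multiplying test functions by an exponential of the potential. Our hyperbolic coordinate is suggested by the spectral radius $2\sqrt{(d-1)\lambda}/(d-1+\lambda)$ of biased walks on regular trees (see Shi et al., 2018). The closest discrete result we know is that of Olesker-Taylor, Sauerwald and Sylvester (2024) on regular expanders. Corollary 4.6 enlarges their range, removes their dependence on the degree, and is sharp on Ramanujan graphs. Section 5.1 is a symmetric counterpart of the inequality of Birkhoff (1957) and Hopf (1963). To our knowledge, the exact worst case under simultaneous step and range bounds has not been determined before.

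## 3 Preliminary

Let $\mathcal S$ be a finite set of at least two states, and let $P(g\mid f)$ be the reference kernel. The policy maximizing expected reward minus $\beta$ times the KL divergence from $P$ is proportional to $P(g\mid f)e^{r(f,g)/\beta}$ (Rafailov et al., 2023). If $r(f,g)=h(g)-h(f)$ and $H=h/\beta$, this policy is
$$T(g\mid f)=\frac{P(g\mid f)e^{H(g)}}{\sum_{g'}P(g'\mid f)e^{H(g')}}.\tag{1}$$
We call $T$ the *tilt* of $P$ by $H$. Tilting $T$ by $-H$ returns $P$.

An irreducible reversible kernel is the random walk $w(f,g)/\sum_{g'}w(f,g')$ for some symmetric weights $w\ge0$. Pairs of positive weight are called edges, and loops are allowed. We write the eigenvalues as $1=\mu_1>\mu_2\ge\cdots$ and put $\mu_\star=\max_{k\ge2}|\mu_k|$. We use three standard facts.

- **Courant–Fischer.** We have $\mu_k>\alpha$ (respectively $\mu_k\ge\alpha$) if and only if the form $\sum_{f,g}w(f,g)(\phi_f\phi_g-\alpha\phi_f^2)$ is positive definite (respectively semidefinite) on some $k$-dimensional subspace.
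- **Rayleigh quotient.** With the minimum taken over nonconstant $\phi$,
$$1-\mu_2=\min_\phi\frac{\frac12\sum_{f,g}w(f,g)(\phi_f-\phi_g)^2}{\min_c\sum_{f,g}w(f,g)(\phi_f-c)^2}.\tag{2}$$
- **Oscillation** (Gantmacher and Krein, 2002). A birth–death chain is a nearest-neighbour chain on a path, possibly with loops. If it is irreducible, then it is reversible, its eigenvalues are simple, and an eigenvector for $\mu_k$ changes sign exactly $k-1$ times, with zeros discarded.

For $0<|\mu|<1$ we write $\theta(\mu)=\operatorname{arcosh}(1/|\mu|)$, so that $|\mu|=\operatorname{sech}\theta(\mu)$.

## 4 Spectrum of Instruction-Tuned Models

In this section $P$ is the pretrained kernel and $T$ is the tuned kernel (1).

**Assumption 4.1 (Reversible Reference).** The kernel $P$ is irreducible, and $Q(f,g)=p(f)P(g\mid f)$ is symmetric for some positive distribution $p$.

This is the pretraining symmetry of Tan and Hong. It makes $T$ the random walk with weights $Q(f,g)e^{H(f)+H(g)}$.

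**Assumption 4.2 (Reward Size).** For some $L>0$ and some integer $N\ge1$, the function $H$ is *$(L,N)$-admissible*:
$$|H(g)-H(f)|\le L\ \text{ on every edge},\qquad \max H-\min H\le NL.$$

Here $L=r_{\max}/\beta$, and $N$ measures the range of quality in units of the largest single revision. When every transition is possible, the relevant case is $N=1$. Large $N$ describes tasks on which quality can only improve gradually. The values of $H$ need not lie on a grid.

The Courant–Fischer forms of $P$ and of $T$, the latter in the variable $v=e^H\phi$, are
$$A_\alpha(u)=\sum_{f,g}Q(f,g)\big(u_fu_g-\alpha u_f^2\big),\qquad B_\alpha(v)=\sum_{f,g}Q(f,g)\big(v_fv_g-\alpha e^{H(g)-H(f)}v_f^2\big).$$
Since $A_0=B_0$, tuning preserves the sign of each $\mu_k$, including the value $0$. It also preserves the eigenvalues $\pm1$, which depend only on the edge set. The remaining eigenvalues are the ones that can move.

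For $a>b>0$, define
$$\Phi(x,y,s)=\sinh a\sinh b\,\cosh(x+y)+\cosh(s+y-x)-\cosh a\cosh b.$$
This function is convex, $\Phi(0,0,0)=1-\cosh(a-b)<0$, and $\Phi(y,x,-s)=\Phi(x,y,s)$. Let $\Lambda_N(a,b)$ be the largest $\ell$ for which there are real numbers $z_0,\dots,z_N$ with
$$\Phi(z_j,z_j,0)\le0\quad(0\le j\le N),\qquad \Phi(z_{j-1},z_j,\ell)\le0\quad(1\le j\le N).\tag{3}$$
The feasible set is compact, and it contains the point $z=0$, $\ell=a-b$.

**Theorem 4.3 (Cost of Moving an Eigenvalue).** *Let Assumptions 4.1 and 4.2 hold, and let $a>b>0$. Suppose that, for some $k$, one of $|\mu_k(P)|$ and $|\mu_k(T)|$ is at most $\operatorname{sech}a$ and the other is at least $\operatorname{sech}b$. Then $L\ge\Lambda_N(a,b)$.*

*Proof.* Put $\rho=\operatorname{sech}a$ and $\mu=\operatorname{sech}b$. Exchanging $P$ and $T$ if necessary, assume $|\mu_k(P)|\le\rho$ and $|\mu_k(T)|\ge\mu$. We compare $A_\rho$ with $B_\mu$ one edge at a time.

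**Step 1: the matrix of an edge.** Let $G(x)=e^x\sqrt{\tanh b/\tanh a}$ and
$$M(x,y,s)=\begin{pmatrix}\mu e^{s}-\rho G(x)^2&G(x)G(y)-1\\ G(x)G(y)-1&\mu e^{-s}-\rho G(y)^2\end{pmatrix}.$$
Writing $\Gamma=G(x)G(y)$ and using $1-\rho^2=\tanh^2a$ and $1-\mu^2=\tanh^2b$, we find
$$\det M=-\Gamma\Big[(1-\rho^2)\Gamma+\frac{1-\mu^2}{\Gamma}+2\rho\mu\cosh(s+y-x)-2\Big]=-2\rho\mu\,\Gamma\,\Phi(x,y,s).\tag{4}$$
Thus $\det M>0$ on the convex set $\{\Phi<0\}$. At the origin, $M_{11}=\mu(1-\sinh b/\sinh a)>0$. By connectedness, $M$ is positive definite on $\{\Phi<0\}$. It is therefore positive semidefinite on the closure $\{\Phi\le0\}$.

**Step 2: interpolation.** Suppose that $L<\Lambda_N(a,b)$. Multiply an optimal point of (3) by $L/\Lambda_N(a,b)$. By convexity, the resulting $z_0,\dots,z_N$ satisfy (3) strictly with $\ell=L$. Let $\zeta:[0,N]\to\mathbb R$ be their piecewise linear interpolation.

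The strip $\{0\le t\le t'\le N,\ t'-t\le1\}$ is a union of triangles of two types, with vertex sets
$$\{(j-1,j-1),(j-1,j),(j,j)\}\quad\text{and}\quad\{(j-1,j),(j,j),(j,j+1)\}.$$
On each triangle, the map $(t,t')\mapsto(\zeta(t),\zeta(t'),L(t'-t))$ is affine and sends the vertices into $\{\Phi<0\}$. Hence it sends the whole strip there.

Shift $H$ so that its values lie in $[0,NL]$, and set $x_f=\zeta(H(f)/L)$. By the symmetry of $\Phi$, the matrix $M_{fg}=M(x_f,x_g,H(g)-H(f))$ is positive definite on every edge, in either orientation.

**Step 3: summation.** Let $(Gv)_f=G(x_f)v_f$. Since $Q$ is symmetric, every $v\ne0$ satisfies
$$A_\rho(Gv)-B_\mu(v)=\frac12\sum_{f,g}Q(f,g)\,(v_f,v_g)\,M_{fg}\,(v_f,v_g)^{\top}>0.$$
If $\mu_k(T)\ge\mu$, then $B_\mu\ge0$ on a $k$-dimensional subspace. So $A_\rho$ is positive definite on its image under $G$, which gives the contradiction $\mu_k(P)>\rho$.

If $\mu_k(T)\le-\mu$, apply the same argument to $-P$ and $-T$. This reverses the sign of the off-diagonal entries of $M_{fg}$, which preserves positive definiteness. We obtain $\mu_k(P)<-\rho$, again a contradiction. ∎

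The next theorem shows that the edgewise comparison loses nothing.

**Theorem 4.4 (Extremal Models).** *For all $a>b>0$ and $N\ge1$, there are an irreducible birth–death chain $P$ on $2N+1$ or $2N+2$ states and a $(\Lambda_N(a,b),N)$-admissible $H$ such that*
$$\mu_2(P)=\operatorname{sech}a,\qquad\mu_2(T)=\operatorname{sech}b.$$
*Consequently, some model satisfying Assumptions 4.1 and 4.2 has this pair of second eigenvalues, in either order, if and only if $L\ge\Lambda_N(a,b)$.*

*Proof.* We keep the notation of the previous proof. The plan is to find a point of (3) at which every edge constraint is tight, and to build the chain from the null vectors of the matrices $M$.

**Step 1: the boundary of the constraints.** Define
$$\sigma_*=\log\frac{\tanh a}{\tanh b},\qquad z_*=\frac12\log\frac{\tanh(a/2)}{\tanh(b/2)}.$$
Then $G(x)G(y)=e^{x+y-\sigma_*}$. The identities $\tanh t\,\tanh(t/2)^{\mp1}=1\pm\operatorname{sech}t$ give $G(\pm z_*)^2=(1\pm\mu)/(1\pm\rho)$. In particular $2z_*>\sigma_*>0$, and
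$$M(z_*,z_*,0)\binom{1}{-1}=0,\qquad M(-z_*,-z_*,0)\binom11=0.\tag{5}$$
By (4), $\Phi(z,z,0)\le0$ holds exactly when $|z|\le z_*$. So for $|\sigma|\le\sigma_*$ we may define $F(\sigma)>0$ by
$$\cosh F(\sigma)=\cosh a\cosh b-\sinh a\sinh b\cosh\sigma.\tag{6}$$
The function $F$ is even and decreasing in $|\sigma|$, with $F(0)=a-b$.

Direct substitution gives $\sinh a\sinh b\,e^{\pm\sigma_*}=\cosh a\cosh b-(\rho/\mu)^{\pm1}$. It follows that $F(\sigma_*)=\log(\mu/\rho)$ and $\sinh F(\sigma_*)=\sinh a\sinh b\sinh\sigma_*$. By monotonicity,
$$\sinh F(\sigma)\ge\sinh a\sinh b\,|\sinh\sigma|,\quad\text{with equality exactly at }\sigma=\pm\sigma_*.\tag{7}$$
Differentiating (6) now shows that $|F'|<1$ on $(-\sigma_*,\sigma_*)$. Extend $F$ by the constant $F(\sigma_*)$ outside this interval. Both maps $\sigma\mapsto\sigma\pm F(\sigma)$ are then increasing homeomorphisms of $\mathbb R$.

**Step 2: a tight sequence.** For $\ell\ge a-b$, put
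$$z_0=\min\big\{z_*,\ \tfrac12(\sigma_*-F(\sigma_*)+\ell)\big\}\ \ge\ \sigma_*/2,$$
and define $\sigma_j$ and $z_j$ successively by
$$2z_{j-1}=\sigma_j-F(\sigma_j)+\ell,\qquad 2z_j=\sigma_j+F(\sigma_j)-\ell.$$
These numbers depend continuously on $\ell$, and they satisfy
$$z_{j-1}+z_j=\sigma_j,\qquad z_{j-1}-z_j=\ell-F(\sigma_j).\tag{8}$$
When $\ell=a-b$, the map $z_{j-1}\mapsto z_j$ is strictly increasing and fixes $0$, so $z_0+z_N>0$. As $\ell\to\infty$, we have $z_0+z_N\to-\infty$. We may therefore fix $\ell>a-b$ with $z_N=-z_0$.

The sequences $z_j$ and $\sigma_j$ are strictly decreasing. The choice of $z_0$ gives $\sigma_1\le\sigma_*$, and $z_N=-z_0$ gives $\sigma_N=-\sigma_1$ because $F$ is even. Thus $|z_j|\le z_*$ and $|\sigma_j|\le\sigma_*$ for all $j$. By (6) and (8), $\Phi(z_{j-1},z_j,\ell)=0$. So the sequence satisfies (3), and $\ell\le\Lambda_N(a,b)$. There are two cases:

- **Case I:** $\sigma_1<\sigma_*$, which forces $z_0=z_*$ and $z_N=-z_*$.
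- **Case II:** $\sigma_1=\sigma_*$ and $\sigma_N=-\sigma_*$.

**Step 3: null vectors.** The matrix $M=M(z_{j-1},z_j,\ell)$ is singular and positive semidefinite, with $M_{12}=e^{\sigma_j-\sigma_*}-1\le0$. Hence $\xi=(\sqrt{M_{22}},\sqrt{M_{11}})^\top$ satisfies $\xi_1\xi_2=-M_{12}$ and $M\xi=0$. Using the second row of $M\xi=0$, we compute
$$\partial_y\det M=2\xi_2\big(\Gamma\xi_1-\rho G(z_j)^2\xi_2\big)=2\xi_2\big(\xi_1-\mu e^{-\ell}\xi_2\big).$$
Comparing this with the derivative of the right side of (4) gives
$$\xi_2\big(\mu e^{-\ell}\xi_2-\xi_1\big)=\rho\mu\,\Gamma\big(\sinh a\sinh b\sinh\sigma_j+\sinh F(\sigma_j)\big).$$
By (7), the right side is positive unless $\sigma_j=-\sigma_*$. In that event it vanishes and $\xi_1\xi_2>0$. So $\xi_2>0$ always, and
$$\tau_j:=e^{\ell}\xi_1/\xi_2\in[0,\mu].$$
Moreover $\tau_j=0$ exactly when $\sigma_j=\sigma_*$, and $\tau_j=\mu$ exactly when $\sigma_j=-\sigma_*$. Set $\phi_N=1$ and $\phi_{j-1}=\tau_j\phi_j$.

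**Step 4: the chain.** In Case I, take the path $N^-,\dots,0^-,0^+,\dots,N^+$ with a loop at each end. In Case II we have $\phi_0=0$, and we merge $0^-$ with $0^+$ and omit the loops. Put
$$\phi(j^\pm)=\pm\phi_j,\qquad H(j^\pm)=j\ell,\qquad x_{j^\pm}=z_j.$$
At a state with two neighbours, counting a loop, Step 3 shows that $\mu\phi$ lies strictly between the two neighbouring values of $\phi$. At the ends in Case II, we have $\phi_{N-1}=\mu\phi_N$. So there is a birth–death kernel $T$, positive on all these edges, with $T\phi=\mu\phi$. Let $P$ be its tilt by $-H$, and let $v=e^H\phi$.

Every edge satisfies $M_{fg}(v_f,v_g)^\top=0$. This follows from the definition of $\tau_j$ for edges between levels, and from (5) for the central edge and the loops. The first row of this identity reads
$$G(x_f)\big[(Gv)_g-\rho(Gv)_f\big]=e^{H(g)}\big[\phi(g)-\mu\phi(f)\big].$$
Average over $g\sim P(\cdot\mid f)$. The right side vanishes by (1), so $P(Gv)=\rho\,Gv$.

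Both $\phi$ and $Gv$ change sign exactly once, so $\mu_2(T)=\mu$ and $\mu_2(P)=\rho$. Finally, $H$ is $(\ell,N)$-admissible, so Theorem 4.3 gives $\ell\ge\Lambda_N(a,b)$. Hence $\ell=\Lambda_N(a,b)$. The last assertion follows because admissibility persists when $L$ increases, and because $P$ and $T$ can be exchanged. ∎

The simplest feasible point of (3) already gives a bound that does not involve the range of the reward.

**Corollary 4.5.** *Under Assumption 4.1, suppose that $|H(g)-H(f)|\le L$ on every edge. Then, whenever $0<|\mu_k(P)|<1$,*
$$\big|\theta(\mu_k(T))-\theta(\mu_k(P))\big|\le L.$$
*In particular, if $\mu_\star(P)\le\operatorname{sech}a$ and $L<a$, then $\mu_\star(T)\le\operatorname{sech}(a-L)$. The same holds with $\mu_2$ in place of $\mu_\star$.*

*Proof.* The function $H$ is $(L,N)$-admissible for some $N$, and $\Lambda_N(a,b)\ge a-b$ for all $a>b>0$. Apply Theorem 4.3, recalling that signs of eigenvalues are preserved. ∎

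This extends to reweightings that do not come from a potential.

**Corollary 4.6.** *Under Assumption 4.1, let $\mu_2(P)\le\operatorname{sech}a$ and $1<K<e^{2a}$. Let $W$ be a positive symmetric function on the edges whose values on any two edges sharing a state differ by a factor of at most $K$. Then the walk with weights $Q(f,g)W(f,g)$ satisfies*
$$1-\mu_2\ge K^{-1}\big(1-\operatorname{sech}(a-\tfrac12\log K)\big).$$

*Proof.* Let $e^{2H(f)}$ be the least value of $W$ on the edges at $f$. On an edge $(f,g)$, both $e^{2H(f)}$ and $e^{2H(g)}$ lie in $[W(f,g)/K,\,W(f,g)]$. So Corollary 4.5 applies to $H$ with $L=\frac12\log K$, and $W(f,g)e^{-H(f)-H(g)}\in[1,K]$. By (2), multiplying the weights by factors in $[1,K]$ reduces the gap by a factor of at most $K$. ∎

For a $d$-regular graph with gap $\gamma<1$, Olesker-Taylor et al. (2024, Theorem 1.1) require $K\le1+\gamma/32$ and obtain a gap of at least $10^{-8}d^{-16/\gamma}$. Since $1-\operatorname{sech}a\le a^2/2$, Corollary 4.6 allows every $K<e^{2\sqrt{2\gamma}}$, with a bound independent of $d$.

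On Ramanujan graphs of degree $d\ge3$, where $\mu_2\le2\sqrt{d-1}/d$, the corollary allows every $K<d-1$. Their construction shows that this threshold is exact. Take two vertices at distance at least $2m+1$, and give each edge the weight $K^{-i}$, where $i$ is its distance to the pair. The ball of radius $m$ around one of the vertices has boundary weight at most $d((d-1)/K)^m$, while both sides have volume at least $d$. For $K>d-1$, the gap therefore tends to zero with $m$.

### 4.1 The Case of Gradual Self-Correction

We now let the number of quality levels grow. The convergence bound of Tan and Hong decays like $\mu_\star(T)^t$, so we work with the absolute gap. For fixed $a,L>0$, let $\gamma_N$ be the infimum of $1-\mu_\star(T)$ over all models that satisfy Assumptions 4.1 and 4.2 and have $\mu_\star(P)\le\operatorname{sech}a$.

**Theorem 4.7 (Critical KL Penalty).** *As $N\to\infty$:*

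1. *If $L<a$, then $\gamma_N\to1-\operatorname{sech}(a-L)$.*
2. *If $L=a$, then $N^2\gamma_N\to\pi^2/8$.*
3. *If $L>a$, then $e^{2(L-a)N}\gamma_N$ stays between two positive constants that depend only on $a$ and $L$.*

*Proof.* Write $\delta=L-a$.

**Upper bounds.** On $\{-N,\dots,N\}$, give the edge $\{j-1,j\}$ and its mirror image the weight $e^{-2aj}$, for $1\le j\le N$. Add a loop of weight $2$ at $0$, and loops of weight $e^{-2a(N+1)}$ at $\pm N$. From a nonzero state, the resulting walk $P$ moves inward with probability $q=1/(1+e^{-2a})$, and at $0$ it holds with probability $q$. Note that
$$qe^{-a}=(1-q)e^a=\tfrac12\operatorname{sech}a.$$
Apply $2|u_{j-1}u_j|\le e^au_{j-1}^2+e^{-a}u_j^2$ to each edge, and the reflected inequality to its mirror image. Summing shows that $\langle u,Pu\rangle_p\ge-\operatorname{sech}a\,\|u\|_p^2$ for all $u$, and that $\langle u,Pu\rangle_p\le\operatorname{sech}a\,\|u\|_p^2$ when $u_0=0$. Hence $\mu_\star(P)\le\operatorname{sech}a$.

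Tilt by $H(j)=L|j|$. For odd $\phi$, formula (2) gives
$$\gamma_N\le\frac{\sum_{j=1}^Ne^{2\delta j}(\phi_j-\phi_{j-1})^2}{(1+e^{2\delta})\sum_{j=1}^{N-1}e^{2\delta j}\phi_j^2+(1+e^{L-2a})e^{2\delta N}\phi_N^2}.$$
In the three cases take, for $j\ge1$, the values $\phi_j=e^{-\delta j}$, $\phi_j=\sin(\pi j/2N)$ and $\phi_j=1$, respectively. The quotient is then $1-\operatorname{sech}\delta+O(1/N)$, $(1+o(1))\pi^2/(8N^2)$ and $O(e^{-2\delta N})$, respectively.

**Lower bounds.** The first case follows from Corollary 4.5. In the other two, it suffices to consider models with $\mu_\star(T)=\operatorname{sech}b$ and $0<b<a$. Theorem 4.3 gives $\Lambda_N(a,b)\le L$.

Take the sequence constructed in the proof of Theorem 4.4. The intervals $I_j=[z_j,z_{j-1}]$ have disjoint interiors and midpoints $\sigma_j/2$, and they cover $[-\sigma_*/2,\sigma_*/2]$. By (8), $|I_j|\le L-F(\sigma_j)$. By (6),
$$(a-F(\sigma))\sinh\frac{a+F(\sigma)}2\le\cosh a-\cosh F(\sigma)\le\sinh a\sinh b\cosh\sigma.$$
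Therefore
$$|I_j|\le\delta+\frac{\sinh a\,\sinh b\,\cosh\sigma_j}{\sinh\frac12(a+F(\sigma_j))}.\tag{9}$$

Suppose that $\delta>0$. Since $e^{\sigma_*}\sinh b\le\sinh a$, the fraction in (9) is at most $Ce^{|\sigma_j|-\sigma_*}$, where $C=\sinh^2a/\sinh(a/2)$. For the indices with $|I_j|>\delta$, the points $\sigma_j\in[-\sigma_*,\sigma_*]$ are at least $2\delta$ apart. Summing two geometric series over these indices gives
$$\sigma_*\le\sum_j|I_j|\le N\delta+\frac{2C}{1-e^{-2\delta}}.$$
The third case follows, because $1-\operatorname{sech}b\ge\frac12\tanh^2b=\frac12e^{-2\sigma_*}\tanh^2a$.

Suppose that $\delta=0$. Choose models whose absolute gaps are $(1+o(1))\gamma_N$. The upper bound forces $b\to0$, so $\sigma_*\to\infty$. Fix $R>0$. Since $|I_j|\le a$, an interval that meets $[-R,R]$ has $|\sigma_j|\le2R+a$, and $F\to a$ uniformly on this range. For these intervals, (9) gives $|I_j|\le(1+o(1))\,b\cosh\sigma_j$ uniformly in $j$. Their lengths thus tend to zero, and
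$$\int_{I_j}\operatorname{sech}(2z)\,dz\le(1+o(1))\,b.$$
At most $N$ such intervals cover $[-R,R]$. Letting $R\to\infty$, we obtain
$$\liminf_{N\to\infty}Nb\ge\int_{\mathbb R}\operatorname{sech}(2z)\,dz=\frac\pi2.$$
Since $1-\operatorname{sech}b\sim b^2/2$, the second case follows. ∎

With $L=r_{\max}/\beta$, the transition occurs at $\beta_c=r_{\max}/a$. Above $\beta_c$, the tuned model keeps a gap however large the total range of quality is. Below $\beta_c$, a reward can create two groups of equally good answers between which the model takes exponentially long to move.

## 5 Spectrum of Reasoning Models

In RLVR, a verifier scores each response by $h(g)\in\{0,1\}$. We allow any $h$ with values in $[0,1]$. The rewards $h(g)$ and $h(g)-h(f)$ produce the same kernel. The reference $P$ may be any kernel satisfying Assumption 4.1, including the instruction-tuned kernel of Section 4.

Let $T_\lambda$ be the tilt of $P$ by $\lambda h$. Tan and Hong show that natural gradient flow follows this family, with $\lambda=(1-e^{-\beta t})/\beta$ at training time $t$. For $0<|\mu|<1$, define
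$$\Psi(\mu)=\theta(\mu)+\log\tanh\frac{\theta(\mu)}2=\operatorname{arcosh}\frac1{|\mu|}-\operatorname{artanh}|\mu|.$$
This is a decreasing bijection from $(0,1)$ onto $\mathbb R$.

**Theorem 5.1.** *If $0<|\mu_k(P)|<1$, then for all $\lambda$ and $\lambda'$,*
$$\big|\Psi(\mu_k(T_\lambda))-\Psi(\mu_k(T_{\lambda'}))\big|\le|\lambda-\lambda'|.$$
*For every prescribed $\mu_2(P)\in(0,1)$, there is a four-state model with a binary verifier for which $\Psi(\mu_2(T_\lambda))=\Psi(\mu_2(P))-\lambda$ for all $\lambda$.*

*Proof.* We may assume that the two moduli are $\operatorname{sech}a<\operatorname{sech}b$. The two kernels differ by a $(|\lambda-\lambda'|,1)$-admissible tilt. The point $z_0=z_*$, $z_1=-z_*$, $\ell=a-b+2z_*$ satisfies (3), and this $\ell$ equals $\Psi(\operatorname{sech}a)-\Psi(\operatorname{sech}b)$. Theorem 4.3 gives the inequality.

For equality, take a path of four states with edge weights $1,w,1$ and a loop of weight $1/w$ at each end. Let the two ends be the correct responses. Define $b>0$ by $w=e^b\tanh(b/2)$, and put $\mu=\operatorname{sech}b$. The vector $(-1,-e^{-b},e^{-b},1)$ is an eigenvector with eigenvalue $\mu$ exactly when
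$$(1-\mu)/w=\mu-e^{-b}\qquad\text{and}\qquad we^{-b}(1+\mu)=1-\mu e^{-b}.$$
Both sides of the first equation equal $e^{-b}\tanh b$, and both sides of the second equal $\tanh b$. The vector changes sign once, so $\Psi(\mu_2)=\log w$. After rescaling the weights, tilting by $\lambda h$ replaces $w$ by $we^{-\lambda}$. ∎

For example, let $\mu_2(P)=0.1$ and $\lambda=2$. The Holley–Stroock comparison of edge weights guarantees a gap of $0.9e^{-4}\approx0.016$. The true worst case, by Theorem 5.1, is about $0.534$.

### 5.1 Removing the KL Penalty

So far the worst case has ranged over models. We now fix a model with $Q(f,g)>0$ for all $f,g$, and allow every potential and every $\beta$. Define
$$\kappa=\min_{u,v}\frac{u^\top Qv}{\sqrt{(u^\top Qu)(v^\top Qv)}}\in(0,1],$$
where $u$ and $v$ range over nonzero nonnegative vectors. The Birkhoff–Hopf inequality bounds $\mu_\star(T)$ by $(1-\kappa_B)/(1+\kappa_B)$, where $\kappa_B^2$ is the least cross-ratio $Q(f,g)Q(f',g')/(Q(f,g')Q(f',g))$. For the second eigenvalue, $\kappa$ gives the exact value.

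**Proposition 5.2.** *We have*
$$\sup_H\max\{\mu_2(T),0\}=\frac{1-\kappa}{1+\kappa}.$$
*If $P$ has no negative eigenvalue, then*
$$\kappa^2=\min_{f,g}\frac{P(g\mid f)P(f\mid g)}{P(f\mid f)P(g\mid g)}.$$

*Proof.* Replacing $Q$ by the tilted weights does not change $\kappa$. Let $\pi$ be the stationary distribution of $T$, and suppose that $T\phi=\mu\phi$ with $\phi\neq0$ and $\mu=\mu_2(T)>0$. The positive and negative parts $\phi_\pm$ are both nonzero. Put $m_\pm=\|\phi_\pm\|_\pi^2$ and $c=\langle\phi_+,T\phi_-\rangle_\pi>0$. The eigenvalue equation gives $\langle\phi_\pm,T\phi_\pm\rangle_\pi=\mu m_\pm+c$.

The compression of $T$ to the span of $\phi_+$ and $\phi_-$ has trace $2\mu+c/m_++c/m_-$. One of its eigenvalues is $\mu$ and the other is at most $1$. Hence $c/m_++c/m_-\le1-\mu$, and so $\sqrt{m_+m_-}\ge2c/(1-\mu)$. By Cauchy–Schwarz,
$$\frac c\kappa\ge\sqrt{(\mu m_++c)(\mu m_-+c)}\ge\mu\sqrt{m_+m_-}+c\ge c\,\frac{1+\mu}{1-\mu}.$$
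This rearranges to $\mu\le(1-\kappa)/(1+\kappa)$.

For the converse we may assume $\kappa<1$. Choose strictly positive $u,v$ with $u^\top Qu=v^\top Qv=1$ and with $\kappa'=u^\top Qv<1$ arbitrarily close to $\kappa$. Set $e^H=u+v$ and $\phi=(u-v)/(u+v)$. Then $\phi$ has $\pi$-mean zero, $|\phi|\le1$, and $\langle\phi,T\phi\rangle_\pi=(1-\kappa')/(1+\kappa')$. So $\mu_2(T)\ge(1-\kappa')/(1+\kappa')$.

Finally, suppose that $Q$ is positive semidefinite, and let $\kappa_0=\min_{f,g}Q(f,g)/\sqrt{Q(f,f)Q(g,g)}$. For $u,v\ge0$, the triangle inequality for the seminorm defined by $Q$ gives
$$u^\top Qv\ge\kappa_0\sum_fu_f\sqrt{Q(f,f)}\sum_gv_g\sqrt{Q(g,g)}\ge\kappa_0\sqrt{(u^\top Qu)(v^\top Qv)}.$$
A pair of coordinate vectors attains equality, so $\kappa=\kappa_0$. ∎

## 6 Conclusion

We determined how far KL-regularized tuning with a potential-based reward can move the spectral gap of a reversible model. One convex program bounds the motion of every eigenvalue, and birth–death chains attain the bound for the second eigenvalue at every value of the parameters.

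For gradual self-correction, the law identifies the critical penalty $\beta_c=r_{\max}/\operatorname{arcosh}(1/\rho)$ and the worst-case gap above, at and below it. For verifiable rewards, it reduces to a sharp Lipschitz bound along the training path.

These results concern the exact energy-based policy and a reversible reference. We have not tested how closely trained models approach the worst case.
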